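# Minimax Redundancy for Large Alphabets When Only the Decoder Can Learn the Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lossless universal coding of $n$ symbols from a memoryless source over $m$ letters has vanishing per-symbol redundancy only if $n/m\to\infty$. We determine how much of this cost is due to the encoder's ignorance, allowing a failure probability $\varepsilon\le 1/n$. First, we let only the decoder know the source. When $\ln(1/\varepsilon)=o(m)$, we find the leading term of the minimax redundancy for all ranges of the alphabet size. With $L=\ln(m/\ln(1/\varepsilon))$, it is $\kappa m/L$ nats if $nL/m\to\infty$, where $\kappa\approx0.453$. When $m\le n$ and $\ln(1/\varepsilon)\ge m$, the classical formula returns, up to $O(m+\ln n)$, with $\min\{n,\ln(1/\varepsilon)\}$ in place of $n$. Second, nobody knows the source, and $K$ separate encoders with $n$ symbols each report to one decoder. Assuming $n\ge\sqrt m$ and $\ln(K/\varepsilon)=m^{o(1)}$, the per-symbol redundancy vanishes if and only if $Kn\gg m$ and $n\gg m/\ln m$. If also $\ln(n/m)\gg\ln\ln m$, the total redundancy is asymptotically the maximum of the centralized redundancy and $\kappa Km/\ln m$. The proofs combine binning with approximation by entire functions.**

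## I. Introduction

A universal code over a large alphabet faces two difficulties. The decoder does not know which sequences are likely, and the encoder does not know how many bits to send. The classical minimax redundancy charges for both at once. Yet a decoder that stores a trained model, or that collects short messages from many terminals, can know far more than any encoder. In this paper we separate the two costs.

Let $p$ be a memoryless source over an alphabet $\mathcal A$ of size $m$. For $x\in\mathcal A^n$ with symbol counts $k_1,\dots,k_m$, put
$$\imath_p(x)=-\ln p(x),\qquad \hat H(x)=\min_p\imath_p(x)=\sum_i k_i\ln\frac n{k_i}.$$
An encoder maps $\mathcal A^n$ into a prefix-free set of binary strings. We write $\ell(x)$ for the code length in nats, so the pointwise redundancy is $\ell(x)-\imath_p(x)$. For injective encoders, Shtarkov [13] showed that its minimax value is, up to rounding,
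$$d_{n,m}=\ln\sum_x e^{-\hat H(x)} .$$
Orlitsky and Santhanam [10] proved that $d_{n,m}\sim\frac{m-1}2\ln\frac nm$ for $m=o(n)$, that $d_{n,m}=\Theta(n)$ for $m=\Theta(n)$, and that $d_{n,m}\sim n\ln\frac mn$ for $n=o(m)$. Szpankowski and Weinberger [15] made these estimates precise in all three ranges. They also computed the saving when some symbol probabilities are known to both parties.

We ask what knowledge of the probabilities is worth when only the decoder has it. A code now consists of one encoder, not necessarily injective, and a decoder for each $p$. Let $r_{n,m}(\varepsilon)$ be the infimum of all $r$ for which some code satisfies, for every $p$,
$$p\{x:\ x\text{ is decoded correctly and }\ell(x)-\imath_p(x)\le r\}\ge1-\varepsilon. \tag{1}$$
Codes are deterministic and there is no feedback. For $\varepsilon=0$ the encoder must be injective, so $r_{n,m}(0)=d_{n,m}+O(1)$. Theorems 1 and 2 show that a very small positive $\varepsilon$ changes the answer.

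We then remove the assumption that anyone knows $p$. Each of $K$ encoders sees its own block $x^{(j)}\in\mathcal A^n$, and the blocks are drawn independently from the same source. One decoder receives the $K$ codewords and nothing else. Let $r_{n,m,K}(\varepsilon)$ be the infimum of all $r$ for which some such code, under every $p$ and with probability at least $1-\varepsilon$, recovers all blocks and has
$$\sum_{j=1}^K\big[\ell_j(x^{(j)})-\imath_p(x^{(j)})\big]\le r. \tag{2}$$
Theorem 3 shows that the entropy can be reached even when each encoder sees only $o(m)$ symbols.

Beirami and Fekri [2], [3] studied distributed identical sources and decoder side information for parametric families of fixed dimension, and observed that such information does not help strictly lossless codes. Adler and Maggs [1] considered an informed receiver that may interact with the sender. Our codes use the binning idea of Slepian and Wolf [14] and Cover [5].

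The scale $m/\ln m$ is known from entropy estimation. Valiant and Valiant [16] identified it as the sample complexity. Wu and Yang [18] and Jiao, Venkat, Han and Weissman [8] found the minimax risk up to constant factors, and [7] contrasts this scale with the larger one needed for compression. From [8] and [18] we take the plan of pairing best approximation with two nearly indistinguishable priors. Complex-analytic duality for Poisson mixtures appears in [11], and estimation of sequence probabilities in [17]. Here we need the leading constant, its dependence on exponentially small failure probabilities, and control over which symbols cause the error.

## II. Main Results

Let $f(u)=u^2\ln(1/u^2)$. Let $\mathcal E$ be the class of even entire functions of exponential type at most $1$ that are real on $\mathbb R$. For $0<\tau<\infty$ define
$$\Phi(\tau)=\inf\{b_0+b_1\tau:\ b_0,b_1\ge0,\ F\in\mathcal E,\ 0\le F(u)-f(u)\le b_0+b_1u^2\text{ on }\mathbb R\}. \tag{3}$$
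Define $\Phi(\infty)$ as the infimum of $b_0$ when $b_1=0$. Lemma 3 shows that these numbers are positive and finite. Put
$$\kappa=\frac{\Phi(\infty)}4=\inf_{F\in\mathcal E}\ \sup_{u\in\mathbb R}\big|u^2\ln|u|-F(u)\big| .$$
This is a classical constant of Bernstein type. The numerical value $0.453$ is reported in [8] for the corresponding polynomial problem, and our proofs do not use it.

**Theorem 1:** Let $n,m\to\infty$ and $0<\varepsilon\le1/n$. Assume that $s=\ln(1/\varepsilon)=o(m)$, and put
$$L=\ln\frac ms,\qquad\tau=\frac{4nL}m .$$

(i) If $\tau\to\infty$, then
$$r_{n,m}(\varepsilon)\sim\kappa\,\frac mL .$$

(ii) If $\tau\to\tau_0\in(0,\infty)$, then
$$r_{n,m}(\varepsilon)\sim n\,\frac{\Phi(\tau_0)}{\tau_0}.$$

(iii) If $\tau\to0$, then
$$r_{n,m}(\varepsilon)\sim n\ln\frac m{nL}.$$

**Remark 1.** Take $\varepsilon=n^{-c}$ with fixed $c\ge1$. The per-symbol redundancy then vanishes if and only if $n\ln m/m\to\infty$. Indeed, $L\sim\ln m$ for $n\le m^2$, while $d_{n,m}=o(n)$ for larger $n$. When $m=\alpha n$, the linear redundancy of [15] drops to $\kappa\alpha n/\ln n$.

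The next theorem describes the passage to the lossless problem.

**Theorem 2:** Let $2\le m\le n$, $0\le\varepsilon\le1/n$ and $s=\ln(1/\varepsilon)\ge m$. Then, uniformly for large $n$,
$$r_{n,m}(\varepsilon)=\frac m2\ln\frac{\min\{s,n\}}m+O(m+\ln n).$$

**Remark 2.** We do not determine the leading constant when $s=\Theta(m)$ and $n\ge m$. If also $\ln n=o(m)$, the order is $\Theta(m)$. This follows by monotonicity in $\varepsilon$ from Theorem 2 and from Theorem 1(i) with $L$ growing arbitrarily slowly.

We now turn to the problem in which no party knows the source.

**Theorem 3:** Let $m\to\infty$, $n\ge\sqrt m$, $0<\varepsilon\le1/n$ and $\ln(K/\varepsilon)=m^{o(1)}$.

(i) We have $r_{n,m,K}(\varepsilon)=o(Kn)$ if and only if
$$\frac{Kn}m\to\infty\quad\text{and}\quad\frac{n\ln m}m\to\infty .$$

(ii) If $\ln(n/m)/\ln\ln m\to\infty$, then
$$r_{n,m,K}(\varepsilon)\sim\max\Big\{d_{Kn,m},\ \frac{\kappa Km}{\ln m}\Big\}.$$

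(iii) If $n\ln m/m$ has a limit in $(0,\infty]$ and $K/(\ln m\ln n)\to\infty$, then
$$r_{n,m,K}(\varepsilon)\sim K\,r_{n,m}(\varepsilon).$$

**Remark 3.** In the range of part (ii), separating the encoders costs nothing to first order until $K$ reaches about $\ln m\,\ln(n/m)/(2\kappa)$. In contrast, $r_{n,m,K}(0)\ge Kd_{n,m}$. To see this, give all encoders the same block, and note that the average of their length functions satisfies Kraft's inequality.

We can explain these results informally. An encoder that bins its sequence needs only an upper estimate of $\imath_p(x)$. As a function of $\sqrt{np_i}$, the contribution of symbol $i$ can be estimated up to frequency about $2\sqrt L$, and not beyond. What is lost is the singularity of $f$ at the origin, so the encoder's cost comes from symbols with $np_i$ of order $1/L$. The decoder's cost of learning the source comes from frequent symbols. A symbol cannot be of both kinds, which is why Theorem 3(ii) has a maximum and not a sum.

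## III. Analysis

### A. Preliminaries

Throughout, $n$ is large and $\delta\in(0,1/4)$ is fixed. We let $\delta\to0$ at the end of each proof. The constants $C,c>0$ and those in $O(\cdot)$ may depend on $\delta$ and on fixed auxiliary functions, but not on the source or the code.

Write $P_\lambda(k)=e^{-\lambda}\lambda^k/k!$ and $v(k,\lambda)=k\ln(k/\lambda)-k+\lambda$. With $\lambda_i=np_i$,
$$V:=\imath_p(x)-\hat H(x)=\sum_i v(k_i,\lambda_i).$$
For a Poisson variable $N$ of mean $\lambda$, elementary inequalities and Chernoff's bound give
$$(\sqrt k-\sqrt\lambda)^2\le v(k,\lambda)\le\frac{(k-\lambda)^2}\lambda,\qquad \Pr\{v(N,\lambda)>t\}\le2e^{-t}. \tag{4}$$
Put $\psi(\lambda)=\mathbf E[N\ln N]$ and
$$\varphi(\lambda)=\mathbf E\,v(N,\lambda)=\psi(\lambda)+f(\sqrt\lambda)\in[0,1].$$

The counts $k_i$ are independent Poisson variables conditioned on an event of probability $P_n(n)\ge1/(e\sqrt n)$. Hence the inequalities of Bernstein and Hoeffding give the following for $s\ge\ln n$ and any bounded $g$. With probability at least $1-e^{-2s}$,
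$$\Big|V-\sum_i\varphi(\lambda_i)\Big|\le C(\sqrt{ms}+s),\qquad\Big|\sum_i\big[g(k_i)-\bar g(\lambda_i)\big]\Big|\le C\|g\|_\infty\sqrt{ms}, \tag{5}$$
where $\bar g(\lambda)=\mathbf E\,g(N)$.

Our Fourier transform is $\hat\sigma(\xi)=\int e^{-i\xi u}d\sigma(u)$. We use two classical facts.

- A function of polynomial growth on $\mathbb R$ has transform supported in $[-a,a]$ if and only if it agrees almost everywhere with an entire function of exponential type at most $a$ (the Paley–Wiener–Schwartz theorem; see [4], [6]).
- If such an entire function $G$ satisfies $|G|\le C$ on $\mathbb R$, then $|G(w)|\le Ce^{a|\operatorname{Im}w|}$ on $\mathbb C$ [4].

Fix a real even Schwartz function $J$ whose transform is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Put $J_a(u)=aJ(au)$. The kernel $J$ has integral $1$, and its higher moments vanish. Since $f'''(u)=-4/u$, Taylor's formula shows that $F_0=J*f\in\mathcal E$ satisfies
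$$F_0-f\ \text{ is bounded and tends to }0\text{ as }|u|\to\infty. \tag{6}$$

### B. Proof of Theorem 1: Upper Bound

The first lemma turns an upper estimate of the ideal code length into a code.

**Lemma 1:** Let $n\ge\sqrt m$ and $s\ge\ln n$, and let $\Lambda(x)$ depend only on the type of $x$. There is a code with $\ell(x)\le\max\{\Lambda(x),0\}+O(s)$ that has the following property. For every distribution $q$ and every type class $T$ on which $\imath_q\le\Lambda$, the decoder for $q$ fails on at most a fraction $2e^{-2s}$ of $T$.

*Proof.* A flag selects one of three modes.

The first mode handles classes with $|T|<e^{8s}$. A class with $t$ distinct symbols has at least $n!/(n-t+1)!\ge(n/e)^{t-1}$ elements, so here $t=O(s/\ln n)$. There are at most $(m(n+1))^{O(s/\ln n)}=e^{O(s)}$ such classes. Their sequences can therefore be indexed with $O(s)$ nats.

The second mode sends $x$ uncoded if $\Lambda(x)>n\ln m$.

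In the third mode, send $l=\lceil\max\{\Lambda(x),0\}\rceil$ in $O(\ln n)$ nats, followed by a hash $h_l(x)$ with between $e^{l+3s}$ and $2e^{l+3s}$ possible values. The decoder looks for a unique match in
$$\mathcal L(q,l)=\{x:\imath_q(x)\le l\},$$
which has at most $e^l$ elements.

Choose each $h_l$ uniformly at random, and fix $T\subset\mathcal L(q,l)$ with $|T|\ge e^{8s}$. Reveal the hash on $\mathcal L(q,l)\setminus T$, and then on $T$ one element at a time. Each element of $T$ repeats an earlier value with conditional probability at most $e^{-3s}$. By Chernoff's bound, there are at least $e^{-2s}|T|$ repetitions with probability at most $\exp(-e^{6s})$. The number of undecodable elements of $T$ is at most twice the number of repetitions.

Each list is cut out by a half-space from the at most $(n+1)^m$ types in $\mathbb R^m$. By Sauer's lemma, the number of triples consisting of $l$, a list and a class is at most $\exp(O(m^2\ln n))\le\exp(O(e^{5s}))$. Hence one choice of hashes works for all of them. ∎

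The second lemma constructs the estimate.

**Lemma 2:** Let $\ln n\le s=o(m)$, $L=\ln(m/s)$ and $a^2=4(1-\delta)L$. Fix a real even entire function $F$ of exponential type at most $1+\delta/4$ such that $F-f$ is bounded on $\mathbb R$. There is a function $\Lambda_F$ of the type such that, for every $p$, with probability at least $1-e^{-2s}$,
$$\Big|\Lambda_F(x)-\imath_p(x)-\frac1{a^2}\sum_i(F-f)(a\sqrt{\lambda_i})\Big|\le\eta, \tag{7}$$
where $\eta=C\min\{m/a^3,\ n/a\}+Cam\,e^{-\delta L/4}$.

*Proof.* The second and third differences of $k\ln k$ are $O((k+1)^{-1})$ and $O((k+1)^{-2})$. Their Poisson expectations are $\psi''$ and $\psi'''$, so
$$\psi''(\lambda)=O((1+\lambda)^{-1}),\qquad\psi'''(\lambda)=O((1+\lambda)^{-2}).$$
Thus $\Psi(w)=\psi(w^2)$ has a bounded third derivative, namely $12w\psi''(w^2)+8w^3\psi'''(w^2)$.

It follows that the even function $J_a*\Psi-\Psi$ is $O(a^{-3})$ and has second derivative $O(a^{-1})$. Since $\Psi(0)=0$, the function $\Psi_a=J_a*\Psi-(J_a*\Psi)(0)$ satisfies
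$$|\Psi_a(w)-\Psi(w)|\le C\min\{a^{-3},w^2/a\}.$$

Set $G(w)=\Psi_a(w)+a^{-2}F(aw)+w^2\ln a^2$. Because $f(w)=a^{-2}f(aw)+w^2\ln a^2$, for real $w$ we have
$$G(w)=\varphi(w^2)+a^{-2}(F-f)(aw)+O(\min\{a^{-3},w^2/a\}). \tag{8}$$
So $G$ is bounded on $\mathbb R$, uniformly in $a$. It is even and entire, of type at most $a'=(1+\delta/4)a$.

Define
$$g(k)=k!\,[z^k]\,e^zG(\sqrt z),$$
so that $\bar g(\lambda)=G(\sqrt\lambda)$. For $k\ge1$, apply Cauchy's formula on the circle $z=ke^{it}$, and put $y=\sqrt k\,|\sin(t/2)|$. This gives
$$|g(k)|\le C\sqrt k\int_{-\pi}^\pi e^{-2y^2+a'y}\,dt=C\sqrt k\,e^{a'^2/8}\int_{-\pi}^\pi e^{-2(y-a'/4)^2}dt\le Ca\,e^{a'^2/8}.$$
The last step uses $y\ge\sqrt k|t|/\pi$. Also, $g(0)=G(0)$ is bounded.

Since $a'^2/8\le(1-\delta/2)L/2$ and $\sqrt{ms}=me^{-L/2}$, we have $\|g\|_\infty\sqrt{ms}\le Cam\,e^{-\delta L/4}$. Take $\Lambda_F(x)=\hat H(x)+\sum_ig(k_i)$ and apply (5) and (8). ∎

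**Case: $\tau\to\tau_0\in(0,\infty]$.**

Choose $(F_1,b_0,b_1)$ within $\delta$ of the infimum defining $\Phi(\tau_0)$, with $b_1=0$ if $\tau_0=\infty$. Fix a Schwartz function $\zeta\in\mathcal E$ with $0\le\zeta\le1=\zeta(0)$. For example, take the normalized square of the transform of an even nonnegative bump on $[-\frac12,\frac12]$. Put
$$F(u)=\zeta(u/U)F_1(u)+(1-\zeta(u/U))F_0(u).$$
By (6), for a large fixed $U$ this function meets the assumptions of Lemma 2, and
$$-\delta\le F(u)-f(u)\le\zeta(u/U)(b_0+b_1u^2)+\delta. \tag{9}$$
Let $\Lambda=\Lambda_F+\delta m/a^2+\eta$. With probability at least $1-e^{-2s}$,
$$0\le\Lambda(x)-\imath_p(x)\le\frac{b_0}{a^2}\sum_i\zeta\Big(\frac{a\sqrt{\lambda_i}}U\Big)+b_1n+\frac{2\delta m}{a^2}+2\eta. \tag{10}$$
Both $\eta$ and $s$ are $o(m/L)$. Lemma 1 therefore gives a code with failure probability at most $3e^{-2s}\le\varepsilon$ and redundancy at most
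$$\frac m{4L}\Big(\frac{b_0+2\delta}{1-\delta}+b_1\tau+o(1)\Big).$$
This proves the upper bounds in (i) and (ii).

**Case: $\tau\to0$.**

If $n<me^{-\sqrt L}$, then $\ln(m/(nL))\sim\ln(m/n)$, and the lossless code suffices.

Otherwise $n\ge\sqrt m$ and $\eta+s=o(n)$. Take $F=F_0-F_0(0)$. Evenness and (6) give
$$-u^2\ln_+(1/u^2)-Cu^2\le F(u)-f(u)\le Cu^2 .$$
Moreover, $u^2\ln_+(1/u^2)\le u^2\ln(1/\tau)+\tau$. Hence the normalized sum in (7) lies in an interval of length $n\ln(1/\tau)+O(n)$ that does not depend on $p$. Shifting $\Lambda_F$ by a constant and applying Lemma 1 proves the upper bound in (iii).

### C. Proof of Theorem 1: Lower Bound

Let $\mathcal S_0$ be the space of real even Schwartz functions whose transforms have compact support outside $[-1,1]$. All moments of such functions vanish.

**Lemma 3:** For $\tau_0\in(0,\infty]$ we have $0<\Phi(\tau_0)<\infty$, and
$$\Phi(\tau_0)=\sup\Big\{\int f\sigma:\ \sigma\in\mathcal S_0,\ \int\sigma_+\le1,\ \int u^2\sigma_+\le\tau_0\Big\}.$$

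*Proof.* Finiteness follows from (6). Call the supremum $\gamma$. It is positive because $f$ is not entire.

Every $F$ allowed in (3) annihilates $\mathcal S_0$. Hence $\int f\sigma\le\int(b_0+b_1u^2)\sigma_-$, and $\gamma\le\Phi(\tau_0)$.

For the converse, embed $\mathcal S_0$ in $L^1\oplus L^1$ by $\sigma\mapsto(\sigma,u^2\sigma)$, with norm $\frac12\max\{\|\sigma\|_1,\|u^2\sigma\|_1/\tau_0\}$. If $\tau_0=\infty$, omit the second component and all terms arising from it. The functional $\sigma\mapsto\int f\sigma$ has norm $\gamma$. By the Hahn–Banach theorem there are bounded even functions $h_0,h_1$ such that
$$2\|h_0\|_\infty+2\tau_0\|h_1\|_\infty\le\gamma$$
and $f-h_0-u^2h_1$ annihilates $\mathcal S_0$. The latter function therefore agrees almost everywhere with a member of $\mathcal E$. Adding $\|h_0\|_\infty+u^2\|h_1\|_\infty$ to it gives a function allowed in (3) with $b_i=2\|h_i\|_\infty$. ∎

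Let $\Gamma$ denote the right-hand side in the relevant case of Theorem 1. We prove a stronger statement than the lower bound, since Theorem 3 will need it.

**Lemma 4:** In each case of Theorem 1 there is a prior on sources with the following property. Suppose a code has decoding error at most $\varepsilon$ under every source. Draw $p$ from the prior and $X$ from $p$. Then, uniformly over such codes,
$$\Pr\{\ell(X)-\imath_p(X)<(1-4\delta)\Gamma\}\to0.$$

*Proof.* In this proof put
$$a^2=4(1+\delta)L,\quad\bar\tau=\min\{1,\tau\},\quad\theta=\bar\tau/a^2,\quad\bar n=m\theta,\quad s'=\max\{\theta s,\ln\bar n\}.$$
Then $\bar n\le n$, both $\bar n$ and $s'$ tend to infinity, $s'\le s$, and $s'=o(\bar n)$. In all three cases $\Gamma=\Theta(\bar n\ln(e/\bar\tau))$.

*Step 1: A signed measure.* We find an even signed measure $\sigma$ with $\hat\sigma=0$ on $[-1,1]$ and
$$\sigma_+(\mathbb R)\le1-\delta,\qquad\int u^2d\sigma_+\le\tau,\qquad\int u^2(1+|u|)^6d|\sigma|=O(\bar\tau), \tag{11}$$
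$$\frac m{4L}\int f\,d\sigma\ge(1-3\delta)\Gamma. \tag{12}$$
In cases (i) and (ii), multiply a fixed near-maximizer in Lemma 3 by $1-\delta$.

In case (iii), smooth the triangle $(1-|u|)_+$ with a narrow even bump. This gives a smooth, compactly supported density $\rho_0$ with $\int u^2(\rho_0'')_-\le\delta/2$. The rescaled density $\rho_t(u)=t\rho_0(tu)$ obeys the same bound. As $t\to\infty$, $J_2-\rho_t*J_2$ tends to zero in the Schwartz space. Thus, for a large fixed $t$, the function
$$\rho=\rho_t+J_2-\rho_t*J_2$$
satisfies $\int u^2(\rho'')_-\le\delta$. It also has $\hat\rho=1$ on $[-1,1]$.

Let $\nu$ place mass $\frac12$ at each of $\pm\sqrt\tau$ and mass $-1$ at zero. Put $\sigma=(1-2\delta)(\nu-\rho*\nu)$. By Taylor's formula,
$$(\rho*\nu)(u)=\tfrac\tau2\rho''(u)+O\big(\tau^2(1+|u|)^{-10}\big).$$
This gives (11). It also gives $\int f\,d\sigma=(1-2\delta)\tau\ln(1/\tau)+O(\tau)$, and hence (12).

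*Step 2: Two Poisson mixtures.* Let $\omega$ be the probability law on the nonnegative integers with $\omega(k)\propto(k+1)^{-6}$. Form a law for $\lambda$ by adding the image of $\sigma_+$ under $u\mapsto u^2/a^2$, the measure $(\theta/a)\omega$, and an atom at zero carrying the remaining mass. Let $Q_1$ be the joint law of this $\lambda$ and of $N\sim P_\lambda$. Define $Q_0$ in the same way from $\sigma_-$.

The measures $\sigma_\pm$ have equal masses and equal second moments. In particular,
$$\Delta_k:=Q_1(N=k)-Q_0(N=k)=\int P_{u^2/a^2}(k)\,d\sigma(u).$$
We claim that
$$\sum_{k\ge0}(k+1)^4|\Delta_k|\le\theta\,e^{-a^2/8+O(a)}. \tag{13}$$

Consider a finite sum $G(w)=\sum_{k\ge1}\pm k^3P_{w^2}(k-1)$ with arbitrary signs. Since $|P_{w^2}(k)|=e^{2(\operatorname{Im}w)^2}P_{|w|^2}(k)$, we have, uniformly in the sum,
$$|G(w)|\le C(1+|w|)^6e^{2(\operatorname{Im}w)^2}.$$
Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $y=a/4$, and define $A$ by $\hat A(\xi)=\vartheta(\xi-a+1)e^{-y\xi}$. Eight integrations by parts give $|A(t)|\le Ca^8e^{-y(a-1)}(1+|t|)^{-8}$. For real $w$, the function
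$$G_+(w)=\int G(w-t-iy)A(t)\,dt$$
is therefore bounded in absolute value by $(1+|w|)^6e^{-a^2/8+O(a)}$.

A contour shift gives $\hat G_+(\xi)=\vartheta(\xi-a+1)\hat G(\xi)$. So the transform of $G-2\operatorname{Re}G_+$ is supported in $[-a,a]$. The transform of $u^2d\sigma$ vanishes on $[-1,1]$. Together with (11), this yields
$$\Big|\int G(u/a)\,u^2d\sigma\Big|=\Big|\int2\operatorname{Re}G_+(u/a)\,u^2d\sigma\Big|\le\bar\tau\,e^{-a^2/8+O(a)}.$$
The integral on the left equals $a^2\sum\pm k^4\Delta_k$. Choosing the signs, and using $\Delta_0=-\sum_{k\ge1}\Delta_k$, proves (13).

The component $\omega$ ensures that $Q_1(N=k)\ge c(\theta/a)(k+1)^{-7}$. Consequently
$$\chi^2:=\sum_k\frac{\Delta_k^2}{Q_1(N=k)}\le\theta\,e^{-a^2/4+O(a)}=o(\theta e^{-L}). \tag{14}$$
Write $\mathbf E_j$ for expectation under $Q_j$, and $v$ for $v(N,\lambda)$. By (13) and $\int u^2d\sigma=0$,
$$\mathbf E_1v-\mathbf E_0v=\sum_k\Delta_k\,k\ln k+a^{-2}\!\int f\,d\sigma=a^{-2}\!\int f\,d\sigma+o(\theta). \tag{15}$$

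*Step 3: A change of measure.* Let $\tilde Q$ draw $N$ from its law under $Q_0$, and then draw $\lambda$ from its conditional law given $N$ under $Q_1$. The chi-square divergence of $\tilde Q$ from $Q_1$ is $\chi^2$. For $M=m-1$ independent pairs $(\lambda_i,N_i)$, (14) gives
$$D(\tilde Q^M\|Q_1^M)\le m\chi^2=o(s'). \tag{16}$$

For $i\in\{2,4\}$, (4) gives $\mathbf E[v^i\mid\lambda]\le C$. If $\lambda<1$, then $v(0,\lambda)=\lambda$ and $v(k,\lambda)\le k^2\ln(e/\lambda)$ for $k\ge1$, so $\mathbf E[v^i\mid\lambda]\le C\lambda\ln^i(e/\lambda)$. Thus, for all $\lambda$,
$$\mathbf E[v^i\mid\lambda]\le C(\lambda+\theta)\ln^i(1/\theta).$$

Let $Y$ be either $\lambda$ or $v/\ln(1/\theta)$. By (11), its second and fourth moments under $Q_0$ and $Q_1$ are $O(\theta)$. By Cauchy–Schwarz and (14), under $\tilde Q$ it has mean $\mathbf E_1Y+O(\theta e^{-L/2})$ and second moment $O(\theta)$.

Chebyshev's inequality now shows that $\sum_iY_i$ is within $O(\sqrt{\bar n}+\bar ne^{-L/2})$, in probability, of $M\mathbf E_0Y$ under $Q_0^M$ and of $M\mathbf E_1Y$ under $\tilde Q^M$. This error remains $o(\Gamma)$ after multiplication by $\ln(1/\theta)=\ln a^2+\ln(1/\bar\tau)$. Indeed, $e^{-L/2}\ln a\to0$; if $\bar n\ge\sqrt m$, then $\ln a=o(\sqrt{\bar n})$; and otherwise $\ln a^2\le\ln(1/\bar\tau)$.

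Hence, with probability tending to one,
$$\sum_iv(N_i,\lambda_i)=\begin{cases}M\mathbf E_0v+o(\Gamma)&\text{under }Q_0^M,\\ M\mathbf E_1v+o(\Gamma)&\text{under }\tilde Q^M.\end{cases} \tag{17}$$
Also $M\mathbf E_j\lambda\le n/(1+\delta)+o(n)$ by (11). So under both laws, with probability tending to one,
$$\mu:=\sum_{i\le M}\lambda_i\le(1-\delta/2)n. \tag{18}$$

*Step 4: Sequences of length $n$.* When (18) holds, put $p_i=\lambda_i/n$ for $i\le M$ and $p_m=1-\mu/n$. Otherwise choose $p$ arbitrarily. The prior of the lemma is the law of $p$ under $Q_0^M$.

Let $S=\sum_iN_i$. When $S\le n$, let $X$ be a uniformly random arrangement of $N_i$ copies of each symbol $i\le M$ and $n-S$ copies of symbol $m$. Fix $(\lambda_i)$ satisfying (18), and let the $N_i$ be independent Poisson variables. Then
$$p(x)=\Pr\{X=x\}\,\frac{P_{n-\mu}(n-S)}{P_n(n)},\qquad e^{-v(n-S,\,n-\mu)}\le\frac{P_{n-\mu}(n-S)}{P_n(n)}\le C. \tag{19}$$
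The lower bound holds because $P_k(k)$ decreases in $k$. The upper bound follows from (18).

Except with probability $2e^{-cs'}$, we have $(S-\mu)^2\le\delta ns'/4$. This implies
$$S\le n,\qquad v(n-S,n-\mu)\le s'/2. \tag{20}$$

*Step 5: The code lengths.* Sequences decoded correctly for a given $p$ have distinct codewords. By Kraft's inequality,
$$p\{\ell(x)<\imath_p(x)-s'\}\le\varepsilon+e^{-s'}\le2e^{-s'}.$$
Consider the event that (18) holds but either (20) fails or $\ell(X)<\imath_p(X)-s'$. By (19), its probability under $Q_1^M$ is at most $e^{-cs'}$. By (16) and data processing, its probability under $\tilde Q^M$ is at most $(o(s')+\ln2)/(cs')\to0$. Thus (17) shows that, with $\tilde Q^M$-probability tending to one,
$$S\le n\quad\text{and}\quad\ell(X)-\hat H(X)\ge M\mathbf E_1v-o(\Gamma).$$

This last event depends only on the counts and their arrangement. It therefore has the same probability under $Q_0^M$. Under that law, (17) and (20) also give $\imath_p(X)-\hat H(X)\le M\mathbf E_0v+o(\Gamma)$ with probability tending to one. Subtracting, and using (12) and (15),
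$$\ell(X)-\imath_p(X)\ge\Big(\frac{1-3\delta}{1+\delta}-o(1)\Big)\Gamma\ge(1-4\delta)\Gamma.$$
The upper bound in (19) transfers this conclusion to a sequence drawn from $p$. None of the error bounds depends on the code. ∎

Lemma 4 and (1) imply $r_{n,m}(\varepsilon)\ge(1-4\delta)\Gamma$ for large $n$. This completes the proof of Theorem 1.

### D. Proof of Theorem 2

All constants in this subsection are absolute. Put $t=\min\{s,n\}$.

For the upper bound, assign to $x$ the cell $z\in\mathbb Z^m$ with $z_i=\lfloor\sqrt{k_i}\rfloor$. By (4),
$$\|z-\sqrt\lambda\|_2\le\sqrt m+\min\{\sqrt V,\sqrt{2n}\}.$$
By (5), this is at most $C_0\sqrt t$ except with probability $\varepsilon$. If $s\ge n$, the bound always holds.

A ball of radius $R\ge\sqrt m$ contains at most $(CR/\sqrt m)^m$ lattice points. A greedy coloring with $(Ct/m)^{m/2}$ colors therefore gives different colors to any two cells within distance $2C_0\sqrt t$. Knowing $p$, the decoder recovers the cell from its color.

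The encoder sends the color, the position of the type within its cell, and the index of $x$ within its type class. It prefixes the total length, at cost $O(\ln n)$. The cell contains at most $\prod_i(2z_i+1)$ types. The type class has size
$$e^{\hat H(x)}\frac{\prod_iP_{k_i}(k_i)}{P_n(n)}\le e^{\hat H(x)+1}\sqrt n\prod_i(1+k_i)^{-1/2}.$$
Since $2z_i+1\le3\sqrt{1+k_i}$, the code length is at most $\hat H(x)+\frac m2\ln\frac tm+O(m+\ln n)$, as required.

The lower bound uses a local form of the packing argument of Rissanen [12] (see also [9]). Let $p^0$ denote the uniform source.

**Lemma 5:** Let $2\le m\le t\le n$, and let $\mathcal D$ be a set of sequences with distinct codewords. Suppose that
$$q\{x\in\mathcal D:\ell(x)\le\imath_q(x)+r\}\ge\tfrac12$$
whenever $nD(q\|p^0)\le t/16$. Then $r\ge\frac m2\ln\frac tm-O(m+\ln n)$.

*Proof.* Put $H=\frac18\sqrt{t/m}$. The cube $[-H,H]^m$ contains at least $H^m$ integer points. Keep those with the most frequent coordinate sum, losing a factor of at most $n+1$. Select greedily a $25\sqrt m$-separated subset, losing a factor $e^{O(m)}$. Subtract the common coordinate mean from each point.

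Each resulting point $y\in[-2H,2H]^m$ defines a source by $nq_i=n/m+y_i\sqrt{n/m}$. It satisfies $nD(q\|p^0)\le\|y\|_2^2\le t/16$. Since $nq_i\le5n/(4m)$, the vectors $\sqrt{nq}$ are more than $8\sqrt m$ apart.

The sets $\{x:\|\sqrt k-\sqrt{nq}\|_2\le4\sqrt m\}$ are thus disjoint. By (4) and Markov's inequality, each has $q$-probability at least $15/16$. Each therefore contributes at least $\frac7{16}e^{-r}$ to $\sum_{x\in\mathcal D}e^{-\ell(x)}\le1$. ∎

Take $\mathcal D$ to be the set decoded correctly by the decoder for $p^0$, so that $p^0(\mathcal D^c)\le e^{-s}$. For $q$ as in Lemma 5, data processing gives
$$q(\mathcal D^c)\le\frac{t/16+\ln2}s\le\frac14 .$$
When $\varepsilon=0$, the set $\mathcal D^c$ is empty. Together with (1) for $q$, this verifies the hypothesis of Lemma 5 and proves Theorem 2.

### E. Proof of Theorem 3

We pass to subsequences on which $n\ln m/m$ has a limit in $[0,\infty]$. Let $\Gamma$ be as in Lemma 4. Here $L\sim\ln m$ and $\ln(K/\varepsilon)=o(\Gamma)$.

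*Lower bounds.* Fix an encoder $j$ and a source $p$. Some fixed value of the other blocks makes the joint decoder recover block $j$ with error at most $\varepsilon$. So Lemma 4 applies to every encoder, with the same prior. By Markov's inequality, with probability tending to one, all but $o(K)$ encoders have redundancy at least $(1-4\delta)\Gamma$.

Now apply Kraft's inequality to each block, conditionally on the others. Except with probability $2\varepsilon$, no encoder has redundancy below $-\ln(K/\varepsilon)$. Hence
$$r_{n,m,K}(\varepsilon)\ge(1-o(1))K\Gamma. \tag{21}$$

The concatenated codewords form a code for $Kn$ symbols whose decoder does not depend on $p$. Apply Lemma 5 with length and $t$ both equal to $Kn$, on a subalphabet of size $m'$ with $2\le m'\le\min\{m,Kn\}$. This gives
$$r_{n,m,K}(\varepsilon)\ge\frac{m'}2\ln\frac{Kn}{m'}-O(m'+\ln(Kn)). \tag{22}$$

If $n\ln m/m$ is bounded, (21) is $\Omega(Kn)$. If $Kn/m$ is bounded, (22) is $\Omega(Kn)$ for $m'=\lfloor cKn\rfloor$ and small $c$. This proves necessity in (i). Bounds (21) and (22), the latter with $m'=m$, also give the lower bounds in (ii) and (iii).

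*The code.* For the upper bounds we may assume that $n\ln m/m$ has a positive limit. From now on $s=\ln(K/\varepsilon)$, so $s\ge\ln(Kn)$ and still $L\sim\ln m$.

The first block is coded losslessly, and the others are decoded in order. For block $j\ge2$, put $n'=(j-1)n$, and let $k_i'$ be the counts in the preceding blocks. The decoder uses the add-one estimate $q_i=(k_i'+1)/(n'+m)$. We claim that, except with probability $O(e^{-2s})$,
$$\imath_q(x^{(j)})\le\imath_p(x^{(j)})+Cn\ln(1+m/n')+Cs^2. \tag{23}$$

Put $\lambda_i'=n'p_i$, $v_i=v(k_i',\lambda_i')$ and $z_i=|\sqrt{\lambda_i'}-\sqrt{k_i'+1}|$. By (4), $z_i\le1+\sqrt{v_i}$ and
$$v(\lambda_i',k_i'+1)\le z_i^2(2+z_i)^2\le C(1+v_i^2).$$
Let $I$ be the whole alphabet if $n'\ge m$, and let $I=\{i:\lambda_i'>1\}$ otherwise. Then $|I|\le m_*:=\min\{m,n'\}$, and $m_*\ge\sqrt m$.

In the Poisson model, all $v_i$ are at most $6s$ except with probability $2me^{-6s}$. Hoeffding's inequality gives $\sum_{I}\min\{v_i,6s\}^2\le5m_*$ except with probability $\exp(-2m_*/(6s)^4)$. Recall that $m\le e^{2s}$ and $s=m^{o(1)}$. After paying the conditioning factor $e\sqrt{n'}$, we obtain
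$$\sum_Iv(\lambda_i',k_i'+1)\le Cm_*$$
except with probability $e^{-2s}$.

Now
$$n'D(p\|q)=n'\ln\Big(1+\frac m{n'}\Big)+\sum_i\lambda_i'\ln\frac{\lambda_i'}{k_i'+1}.$$
If $n'\ge m$, this is at most $\sum_iv(\lambda_i',k_i'+1)\le Cm$. If $n'<m$, the terms outside $I$ are nonpositive, and those in $I$ add up to at most $Cm_*+n'$. In both cases $D(p\|q)\le C\ln(1+m/n')$.

For a fresh symbol, $Y=\ln(p/q)$ is at most $B=\ln(n'+m)=O(s)$. For $y\le B$ we have the elementary inequality
$$e^{y/B}-1-y/B\le\frac3B\,(e^{-y}-1+y).$$
Since $\mathbf Ee^{-Y}\le1$, it gives $\mathbf Ee^{Y/B}\le1+4D(p\|q)/B$. Chernoff's bound now proves (23).

Encoder $j\ge2$ applies Lemma 1 to the function $\Lambda$ of (10), increased by the last two terms of (23). Block $j$ is independent of $q$, so it is uniform on its type class given $q$ and its type. The total failure probability is therefore $O(Ke^{-2s})=o(\varepsilon)$. If the first encoder uses Shtarkov's code, we get
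$$r_{n,m,K}(\varepsilon)\le d_{n,m}+(1+o(1))K\Gamma+Cn\sum_{j=1}^{K-1}\ln\Big(1+\frac m{jn}\Big). \tag{24}$$

**Case (i).**

Under the two stated conditions, $\Gamma=o(n)$ and $d_{n,m}\le\ln\binom{Kn+m}m=o(Kn)$. The last term of (24) is at most $C\int_0^{Kn}\ln(1+m/x)\,dx=o(Kn)$. This proves sufficiency.

**Case (iii).**

The first and last terms of (24) are $O(m\ln n)$ and $O(m\ln(2K))$. Both are $o(Km/\ln m)$, and hence $o(K\Gamma)$. Theorem 1 gives $\Gamma\sim r_{n,m}(\varepsilon)$.

**Case (ii).**

Put $R_1=\frac m2\ln\frac nm$ and $R_2=\kappa Km/\ln m$. Considering $K\le\ln^2m$ and $K>\ln^2m$ separately shows that $m\ln(2K)=o(R_1+R_2)$. It therefore suffices to achieve $(1+o(1))\max\{R_1,R_2\}$.

The first encoder now spends $m$ bits to name the $m_1$ symbols that it sees, and then uses Shtarkov's code on those symbols. By Theorem 2 with $\varepsilon=0$ and the inequality $m_1\ln(m/m_1)\le m$, its redundancy is at most $\frac{m_1}2\ln\frac nm+O(m)$.

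Let
$$\alpha=\frac1m\sum_i\min\{1,np_i\}\in[0,1].$$
By (5) with $g(k)=\mathbf 1\{k>0\}$, we have $m_1\le(\alpha+o(1))m$ except with probability $e^{-2s}$. So the first encoder costs at most $(\alpha+o(1))R_1$.

For the other encoders, (10) holds with $b_1=0$ and $b_0\le4\kappa+\delta$. Uniformly in $\lambda\ge0$,
$$\min\{1,\lambda\}+\zeta(a\sqrt\lambda/U)\le1+o(1).$$
Indeed, the first term is $o(1)$ for $\lambda\le1/a$, and the second is $o(1)$ for $\lambda>1/a$. The sum in (10) is thus at most $(1-\alpha+o(1))m$. Consequently, the total redundancy is at most
$$\alpha R_1+\frac{(1-\alpha)(4\kappa+\delta)+2\delta}{4\kappa(1-\delta)}\,R_2+o(R_1+R_2)\le\Big(\frac{4\kappa+3\delta}{4\kappa(1-\delta)}+o(1)\Big)\max\{R_1,R_2\}.$$
This bound holds for every source. Letting $\delta\to0$ completes the proof of Theorem 3.

## References

[1] M. Adler and B. Maggs, "Protocols for Asymmetric Communication Channels," *J. Computer and System Sciences*, 63, 2001.

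[2] A. Beirami and F. Fekri, "On Lossless Universal Compression of Distributed Identical Sources," *Proc. IEEE Int. Symp. Information Theory*, 2012.

[3] A. Beirami and F. Fekri, "Universal Compression with Side Information from a Correlated Source," arXiv:1901.03625.

[4] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[5] T. Cover, "A Proof of the Data Compression Theorem of Slepian and Wolf for Ergodic Sources," *IEEE Trans. Information Theory*, 21, 1975.

[6] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.

[7] J. Jiao, Y. Han, I. Fischer-Hwang and T. Weissman, "Estimating the Fundamental Limits is Easier than Achieving the Fundamental Limits," arXiv:1707.01203.

[8] J. Jiao, K. Venkat, Y. Han and T. Weissman, "Minimax Estimation of Functionals of Discrete Distributions," *IEEE Trans. Information Theory*, 61, 2015.

[9] N. Merhav and M. Feder, "A Strong Version of the Redundancy-Capacity Theorem of Universal Coding," *IEEE Trans. Information Theory*, 41, 1995.

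[10] A. Orlitsky and N. Santhanam, "Speaking of Infinity," *IEEE Trans. Information Theory*, 50, 2004.

[11] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

[12] J. Rissanen, "Universal Coding, Information, Prediction, and Estimation," *IEEE Trans. Information Theory*, 30, 1984.

[13] Y. Shtarkov, "Universal Sequential Coding of Single Messages," *Problems of Information Transmission*, 23, 1987.

[14] D. Slepian and J. Wolf, "Noiseless Coding of Correlated Information Sources," *IEEE Trans. Information Theory*, 19, 1973.

[15] W. Szpankowski and M. J. Weinberger, "Minimax Redundancy for Large Alphabets," *Proc. IEEE Int. Symp. Information Theory*, 2010.

[16] G. Valiant and P. Valiant, "Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs," *Proc. ACM Symp. Theory of Computing*, 2011.

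[17] A. Wagner, P. Viswanath and S. Kulkarni, "Probability Estimation in the Rare-Events Regime," *IEEE Trans. Information Theory*, 57, 2011.

[18] Y. Wu and P. Yang, "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation," *IEEE Trans. Information Theory*, 62, 2016.
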